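# Smoothed order statistics and optimal coverage accuracy for nonparametric quantile inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldman and Kaplan (2017) showed that calibrated quantile confidence intervals with $L$-statistic endpoints have coverage error $O(n^{-3/2}[\log n]^3)$ when the density has two continuous derivatives. For any $\varepsilon>0$, we construct $L$-statistic endpoints with nonrandom weights whose two-sided coverage error is $O(n^{-3+\varepsilon})$. The density need only be positive and Lipschitz at the quantile. Under a Hölder condition of order $\gamma\le1$, the error is $O(n^{-1-2\gamma+\varepsilon})$. Asymptotic length and power are unchanged. We also prove that the exponent $3$ cannot be improved by asymptotically equal-tailed intervals built from local $L$-statistics, even for analytic densities. An application to conditional quantiles is given.

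## 1 Introduction

The number of observations below a population quantile is binomial for every continuous population. Order statistics therefore give confidence intervals (CIs) with known coverage, but moving an endpoint by one rank changes the level by about $n^{-1/2}$. To reach a prescribed level without randomizing, one can use linear combinations of order statistics, or $L$-statistics. Coverage then depends on the population. This paper studies how small that dependence can be made.

Our starting point is Goldman and Kaplan (2017), hereafter GK. Their Theorem 2 expands the distribution of an interpolated order statistic. Their Theorem 4 deduces that the CIs of Hutson (1999) have coverage probability error (CPE) $O(n^{-1})$, which calibration lowers to $O(n^{-3/2}[\log n]^3)$. They assume a positive density with two continuous derivatives near the quantile.

Under the same assumption, we obtain CPE $O(n^{-5/2+\varepsilon})$ for one-sided CIs and $O(n^{-3+\varepsilon})$ for equal-tailed CIs. Our main result needs less smoothness. If the two tail probabilities may differ by a vanishing amount, the two-sided CPE is $O(n^{-1-2\gamma+\varepsilon})$ for densities that are Hölder of order $\gamma\le1$ at the quantile. In particular, a Lipschitz density gives $O(n^{-3+\varepsilon})$. Nothing about the population is estimated.

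More smoothness does not help. Every asymptotically equal-tailed CI in a broad class of $L$-statistic intervals has CPE at least of order $n^{-3}$, for infinitely many $n$, at one of three fixed analytic distributions.

Several other methods achieve high-order accuracy. Beran and Hall (1993) obtain $O(n^{-1})$ by linear interpolation and find that higher-order interpolation of their type gives no further gain. Ho and Lee (2005a) calibrate that interval to $O(n^{-3/2})$ analytically and to $O(n^{-25/14})$ by a smoothed bootstrap. Ho and Lee (2005b) obtain one-sided CPE $O(n^{-58/57})$ by bootstrap iteration. The fastest earlier rate we know for a nonrandomized interval is the two-sided $O(n^{-2})$ of Bartlett-corrected smoothed empirical likelihood (Chen and Hall, 1993). Randomizing between order statistics gives exact coverage (e.g., Zieliński and Zieliński, 2005). Our lower bound does not concern randomized or nonlinear procedures.

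Some ingredients are classical. Our endpoints are kernel quantile estimators (Parzen, 1979; Sheather and Marron, 1990), with windows much narrower than those used for estimation. Reiss (1980) studied CIs based on the related quasiquantiles. Our tail balancing is a version of the unbiasedness condition for two-sided tests (Lehmann and Romano, 2005, §4.2), and our expansion in the population distribution is of von Mises (1947) type. The new step is to correct the kernel at each endpoint so that both endpoints react proportionally to every local perturbation of the density, however rough. The two reactions can then be made to cancel.

Section 2 constructs the endpoints and expands their distribution. Section 3 gives the coverage results and the lower bound. Section 4 treats conditional quantiles. All proofs are in Appendix A.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $X_{n:i}$ for the $i$th order statistic, and $[x]$ for the integer nearest to $x$. The norm $\|v\|_r$ is the largest supremum norm among the derivatives of $v$ of orders $0,\dots,r$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, and an event is negligible if its probability is. Positive constants $c,C$ may change between occurrences. All statements are for sufficiently large $n$.

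## 2 Smoothed order statistic theory

Fix $p\in(0,1)$, $\alpha\in(0,1/2)$, and $\eta\in(0,1/10]$. Put
$$
z=\Phi^{-1}(1-\alpha/2),\quad m=\lceil n^\eta\rceil,\quad \delta=m/n,\quad \sigma=\sqrt{np(1-p)},\quad s(\kappa)=\frac{\kappa-np}{\sigma}.
$$
The fractional rank $\kappa$ ranges over $\mathcal K=\{\kappa\in\mathbb R:|s(\kappa)|\le z+1\}$.

A *kernel* is a $C^\infty$ function $W$, possibly taking negative values, that is supported in $[-1,1]$ and has $\int W=1$ and $\int tW(t)\,dt=0$. Its $L$-statistic is
$$
L(\kappa,W)=\int X_{n:[\kappa+mt]}W(t)\,dt=\sum_i w_iX_{n:i},\qquad
w_i=\frac1m\overline W\Big(\frac{i-\kappa}{m}\Big), \tag{1}
$$
where $\overline W(x)=m\int_{-1/(2m)}^{1/(2m)}W(x+u)\,du$. Fix an even kernel $K$, supported in $[-1/2,1/2]$, with $K(0)>0$ and $\int t^2K(t)\,dt=0$.

We now correct $K$, using only the distribution of the uniform order statistics $U_{n:i}$. Let
$$
G_i(u)=(U_{n:i+[mu]}-U_{n:i})/\delta,\qquad |u|\le3.
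$$
Uniform spacings are exchangeable, so the law of $G_i$ does not depend on $i$. Let $G$ have this law, and set $S_-=-\delta G(-3)$ and $S=\delta\{G(3)-G(-3)\}$. Since the spacings are Dirichlet, the density of $U_{n:i}$ given $G_i=G$ is
$$
q(i,v)=\frac1{1-S}\,f_{\beta(i-3m,\;n+1-i-3m)}\Big(\frac{v-S_-}{1-S}\Big). \tag{2}
$$
Here $f_{\beta(a,b)}$ is the beta density, so (2) also makes sense for real $i$. Define
$$
Z_W(x)=\int_{-3}^3W(x+u)\{u-G(u)\}\,du,\qquad Y_W(x)=x+Z_W(x).
$$
For a uniform sample, substituting $t=(i-\kappa)/m+u$ in (1) shows that, whenever $w_i\neq0$,
$$
U_{n:i}-L(\kappa,W)=\delta\,Y_W\big((i-\kappa)/m\big),\quad\text{with }G=G_i. \tag{3}
$$

Let $\mathcal P(h,Z)$ be the density of the image of the signed measure $h(x)\,dx$ under $x\mapsto x+Z(x)$. Put
$$
\rho_\kappa(x,y)=\frac{q(\kappa+mx,\,p+\delta y)}{n\phi(s(\kappa))/\sigma},\qquad
\mathcal E=\Big\{\sup_{|u|\le3}|G(u)-u|\le m^{-1/3}\Big\},
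$$
$$
h_W(x)=\overline W(x)\rho_\kappa(x,Y_W(x)),\qquad
\mathcal R_\kappa W=E\big[\mathcal P(h_W,Z_W)\mid\mathcal E\big]. \tag{4}
$$
Lemma 9 explains this definition. Up to a scale factor and a negligible error, $\mathcal R_\kappa W$ describes how $P(L(\kappa,W)>p)$ changes as one observation moves through $p+\delta y$.

We want $\mathcal R_\kappa W$ to be a multiple of $K$, whatever $\kappa$ is. The map
$$
\Pi v=v-K\int v+K'\int tv(t)\,dt
$$
projects onto functions with zero integral and zero first moment, and $\Pi K=0$. With $J=\lceil12/\eta\rceil$, define
$$
W^{(0)}=K,\qquad W^{(j+1)}=W^{(j)}-\Pi\mathcal R_\kappa W^{(j)},\qquad W_\kappa=W^{(J)}. \tag{5}
$$
Our endpoint is $\hat L(\kappa)=L(\kappa,W_\kappa)$. It puts nonrandom weights on at most $2m+2$ consecutive order statistics. Two known functions describe it:
$$
P_0(\kappa)=P_{\mathrm{Unif}(0,1)}\big(\hat L(\kappa)>p\big),\qquad
g(\kappa)=\frac{n\phi(s(\kappa))}{\sigma}\int\mathcal R_\kappa W_\kappa .
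$$

**Proposition 1.** *The iteration (5) is well defined and produces kernels. For each fixed $r$, uniformly over $\kappa,\kappa'\in\mathcal K$,*
$$
\|W_\kappa-K\|_r=O(m^{-1/3}),\quad
\|W_\kappa-W_{\kappa'}\|_0=O(mn^{-1/2}),\quad
\|\Pi\mathcal R_\kappa W_\kappa\|_0=O(n^{-4}).
$$
*The functions $P_0$ and $g$ are continuous, and*
$$
P_0(\kappa)=\Phi(s(\kappa))+O(mn^{-1/2}),\qquad g(\kappa)=n\phi(s(\kappa))/\sigma+O(m). \tag{6}
$$

We make two assumptions on the data.

**Assumption 1.** $X_1,\dots,X_n$ are iid with continuous distribution function $F$.

**Assumption 2.** For some $\gamma\in(0,2]$ and $M\ge1$, the point $\xi$ satisfies the following.

(i) $|F(\xi)-p|\le Mn^{-1-\gamma}$.

(ii) On $\{x:|x-\xi|\le1/M\}$, $F$ has a density $f$ with $f(\xi)\ge1/M$ and, for some $|f_1|\le M$,
$$
|f(x)-f(\xi)-f_1(x-\xi)|\le M|x-\xi|^\gamma .
$$

In the main case $\xi$ is the $p$-quantile, so (i) is automatic. The slack in (i) is used in Section 4. GK's assumptions imply ours with $\gamma=2$. Write $\bar\gamma=\min\{\gamma,1\}$.

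**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\eta\le\bar\gamma/10$. Then*
$$
P\big(\hat L(\kappa)>\xi\big)=P_0(\kappa)-g(\kappa)B_1+\frac{\phi(s(\kappa))}{\sigma}B_2+O(m^7n^{-1-2\bar\gamma}),
$$
*where $B_1$ and $B_2$ do not depend on $\kappa$, and*
$$
B_1=\int F\Big(\xi+\frac{\delta y}{f(\xi)}\Big)K(y)\,dy-p=O(m^3n^{-1-\gamma}),\qquad B_2=O(m^5n^{-2\bar\gamma}).
$$
*The bounds are uniform over $\kappa\in\mathcal K$ and over $(F,\xi)$ with the given $\gamma$ and $M$.*

## 3 Quantile inference: unconditional

Theorem 2 suggests three choices of ranks.

* The *one-sided* CIs are $(-\infty,\hat L(\kappa)]$ with $P_0(\kappa)=1-\alpha$, and $[\hat L(\kappa),\infty)$ with $P_0(\kappa)=\alpha$.
* The *equal-tailed* CI is $[\hat L(\kappa_l),\hat L(\kappa_h)]$ with $P_0(\kappa_l)=\alpha/2$ and $P_0(\kappa_h)=1-\alpha/2$.
* The *balanced* CI is $[\hat L(\kappa_l),\hat L(\kappa_h)]$ with
$$
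P_0(\kappa_h)-P_0(\kappa_l)=1-\alpha,\qquad g(\kappa_h)=g(\kappa_l). \tag{7}
$$

The second equation in (7) removes $B_1$ from the coverage probability.

**Lemma 3.** *All these equations have solutions in $\mathcal K$. In both two-sided cases, solutions may be chosen with $\kappa_l=np-z\sigma+O(m)$ and $\kappa_h=np+z\sigma+O(m)$.*

We use such solutions. They depend only on $n,p,\alpha,\eta$, and $K$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\eta\le\bar\gamma/10$. Uniformly over $(F,\xi)$ with the given $\gamma$ and $M$, the CIs for $\xi$ have the following properties.*

1. *The one-sided CIs have CPE $O(n^{-1/2-\gamma+7\eta})$.*
2. *The equal-tailed CI has CPE $O(n^{-1-\gamma+7\eta})$.*
3. *The balanced CI has CPE $O(n^{-1-2\bar\gamma+7\eta})$. Each of its two noncoverage probabilities is $\alpha/2+O(n^{-1/2+\eta})$.*
4. *Each finite endpoint differs from the corresponding endpoint of Hutson (1999) by $O_p(n^{-1+\eta})$. Thus first-order length and local asymptotic power are the same as for GK's intervals.*

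Since $\eta$ may be arbitrarily small, this gives the rates stated in the introduction.

We next show that the exponent $3$ is optimal. Consider CIs $[T_l,T_h]$ whose endpoints are $L$-statistics with nonrandom weights depending on $n$.

**Assumption 3.** There are constants $C_0,\varepsilon>0$ and a sequence $\bar m\in[n^\varepsilon,n^{1-\varepsilon}]$ such that the following hold.

(i) The weights of each endpoint satisfy $\sum_iw_i=1$ and $\sum_i|w_i|\le C_0$, and vanish outside a window of at most $\bar m$ consecutive ranks.

(ii) For $\mathrm{Unif}(0,1)$ samples, $P(T_l>p)$ and $P(T_h<p)$ are both $\alpha/2+o(n^{-1/4})$.

This covers Hutson's CI, GK's calibration of it, and both of our two-sided CIs. Let $\mathcal N$ be the set of $n$ for which $2z\sigma$ is at distance at least $1/4$ from every integer. This set is infinite, since $2z\sigma\to\infty$ with increments tending to zero.

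**Theorem 5.** *Under Assumption 3, there is $c>0$ such that the following hold for all large $n\in\mathcal N$.*

1. *At one of the three distributions with quantile functions $u+\lambda(u-p)^2$, $\lambda\in\{0,\pm1/4\}$, the CI for the $p$-quantile has $|\mathrm{CPE}|\ge cn^{-3}$.*
2. *Given $\gamma\in(0,1)$, on which $c$ may depend, some distribution satisfying Assumption 2 at its $p$-quantile has $|\mathrm{CPE}|\ge c\,n^{-1-2\gamma}\bar m^{2\gamma-2}$. The constant $M$ depends only on $p$ and $C_0$.*

Part 1 shows that the exponent in Theorem 4(3) is optimal for every $\gamma\ge1$. For $\gamma<1$, part 2 gives a matching bound for narrow windows: with windows of $O(n^\eta)$ ranks, the best exponent lies between $1+2\gamma-7\eta$ and $1+2\gamma+2\eta$.

## 4 Quantile inference: conditional

Let $(Y_i,X_i)$ be iid with $X_i\in\mathbb R^d$, and let $\xi$ be the $p$-quantile of $Y$ given $X=0$. Following GK, we apply an unconditional CI to the $N_n$ outcomes whose covariates lie in $C_h=[-h,h]^d$. Fan and Liu (2016) and Bugni, Canay, and Kim (2026) also study CIs based on local order statistics. Let $F_h$ be the distribution function of $Y$ given $X\in C_h$.

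**Assumption 4.** As $h\to0$, $P(X\in C_h)\asymp h^d$ and $|F_h(\xi)-p|=O(h^b)$ for some $b>0$. Each $F_h$ is continuous and satisfies Assumption 2(ii) with $\gamma=1$ and a common $M$.

GK's conditional assumptions, together with their bias bound (their Lemma 5), imply Assumption 4 with their value of $b$.

**Theorem 6.** *Under Assumption 4, with $h\asymp n^{-2/(b+2d)}$, the balanced CI computed from the local sample has CPE $O(n^{-3b/(b+2d)+7\eta})$.*

The best two-sided rate in GK's Theorem 6 is $O(n^{-6b/(4b+5d)}[\log n]^3)$, obtained at the median. For $b=2$ and $d=1$, the exponent rises from $12/13$ to nearly $3/2$, at every $p$. Our bandwidth is smaller than their two-sided bandwidth, so this comparison involves a longer interval.

## 5 Conclusion

For local $L$-statistic intervals that are asymptotically equal-tailed, the best exponent of two-sided coverage error is $3$. A Lipschitz density suffices to approach it, and analytic densities permit no better. The results are asymptotic. The weights require numerical evaluation of (5), and we make no claim about performance at moderate $n$. It remains open whether the factor $n^\varepsilon$ can be removed, and whether Theorem 5(2) holds without its dependence on $\bar m$.

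## Appendix A: Proofs and additional lemmas

A sum of $k$ uniform spacings has the law of $U_{n:k}$, and $P(U_{n:k}>v)=P(\mathrm{Bin}(n,v)<k)$. Concentration statements about spacings below follow from this identity and Bernstein's inequality. In particular, $P(\mathcal E^c)\le Cm\exp(-cm^{1/3})$ is negligible.

Call a family of kernels, indexed by $n$ and possibly $\kappa$, *admissible* if $\|W-K\|_r\to0$ uniformly for each $r$. All bounds below are uniform over $\kappa\in\mathcal K$.

### Lemma for the beta density

**Lemma 7.** *On $\mathcal E$, $\|\rho_\kappa-1\|_r=O(mn^{-1/2})$ for each $r$, where the norm is taken over $[-3,3]^2$.*

*Proof.* Put $n'=n+1-6m$, $\mu=(\kappa+mx-3m)/n'$, and $v=(p+\delta y-S_-)/(1-S)$. By Stirling's formula, the logarithm of the beta density in (2) is
$$
\tfrac12\log\frac{n'\mu(1-\mu)}{2\pi}-\log\{v(1-v)\}-n'\mathrm{KL}(\mu,v)+\omega(n')-\omega(n'\mu)-\omega(n'(1-\mu)).
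$$
Here $\mathrm{KL}$ is the Bernoulli Kullback–Leibler divergence, and $\omega^{(j)}(t)=O(t^{-1-j})$ for every $j\geq0$.

On $\mathcal E$ we have $S=O(\delta)$, $\mu=p+s(\kappa)\sigma/n+O(\delta)$, and $v=p+O(\delta)$. Hence $n'\mathrm{KL}=s(\kappa)^2/2+O(mn^{-1/2})$, which gives $\log\rho_\kappa=O(mn^{-1/2})$.

Both $\mu$ and $v$ are affine in $(x,y)$ with slopes $O(\delta)$, and $\mu-v=O(n^{-1/2})$. The first derivatives of $n'\mathrm{KL}$ are therefore $O(n^{1/2}\delta)$, and its higher derivatives are $O(n\delta^2)$. Derivatives of the other terms are $O(\delta)$. Exponentiating proves the lemma. ∎

### Proof of Proposition 1

Suppose $\|Z_0\|_{r+2},\|Z_1\|_{r+2}\le1/2$. The formula $\mathcal P(h,Z)=\{h/(1+Z')\}\circ(\mathrm{id}+Z)^{-1}$ gives $\|\mathcal P(h,Z_0)\|_j\le C\|h\|_j$ for $j\le r+1$. For $Z_t=(1-t)Z_0+tZ_1$, integration against test functions shows that
$$
\partial_t\mathcal P(h,Z_t)=-\partial_y\mathcal P\big(h(Z_1-Z_0),Z_t\big).
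$$
Consequently,
$$
\|\mathcal P(h,Z_1)-\mathcal P(h,Z_0)\|_r\le C\|h\|_{r+1}\|Z_1-Z_0\|_{r+1}. \tag{8}
$$

The function $Z_W$ is linear in $W$, and on $\mathcal E$ it satisfies $\|Z_W\|_r\le2m^{-1/3}\|W\|_r$. Also $\|\overline v-v\|_r\le\|v\|_{r+1}/m$. For admissible $W,\widetilde W$, put $v=W-\widetilde W$ and write
$$
h_W-h_{\widetilde W}=\overline v\,\rho_\kappa(\cdot,Y_W)+\overline{\widetilde W}\,\{\rho_\kappa(\cdot,Y_W)-\rho_\kappa(\cdot,Y_{\widetilde W})\}.
$$
Lemma 7 then gives
$$
\|h_W-h_{\widetilde W}\|_r\le C\|v\|_r,\qquad
\|h_W-h_{\widetilde W}-v\|_r\le Cm^{-1/3}\|v\|_{r+1}.
$$
Apply (8) with $(h,Z_1,Z_0)$ equal to $(h_W,Z_W,Z_{\widetilde W})$, and then to $(h_W-h_{\widetilde W},Z_{\widetilde W},0)$. Taking expectations yields
$$
\|\mathcal R_\kappa W-\mathcal R_\kappa\widetilde W-(W-\widetilde W)\|_r\le Cm^{-1/3}\|W-\widetilde W\|_{r+1}. \tag{9}
$$
The same bounds give $\|\mathcal R_\kappa K-K\|_r=O(m^{-1/3})$.

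Let $e_j=\Pi\mathcal R_\kappa W^{(j)}$. Then $\|e_0\|_r=O(m^{-1/3})$. Since $\Pi e_j=e_j=W^{(j)}-W^{(j+1)}$,
$$
e_{j+1}=\Pi\big\{\mathcal R_\kappa W^{(j+1)}-\mathcal R_\kappa W^{(j)}-(W^{(j+1)}-W^{(j)})\big\}.
$$
Each step of (5) preserves the integral and the first moment, and enlarges the supporting interval by $O(m^{-1/3})$. By induction and (9), each $W^{(j)}$ with $j\le J$ is admissible, and $\|e_j\|_r=O(m^{-(j+1)/3})$ for every $r$. This proves the first and third bounds.

Comparing the iterations at $\kappa$ and $\kappa'$, (9) and (4) give
$$
\|W_\kappa^{(j+1)}-W_{\kappa'}^{(j+1)}\|_r\le C\|W_\kappa^{(j)}-W_{\kappa'}^{(j)}\|_{r+1}+C\sup_{\mathcal E}\|\rho_\kappa-\rho_{\kappa'}\|_r .
$$
The last term is $O(mn^{-1/2})$ by Lemma 7. For fixed $n$, it tends to zero as $\kappa'\to\kappa$, by (2). This proves the second bound and the continuity of $W_\kappa$ and $g$. The function $P_0$ is continuous because $\hat L(\kappa)$ is continuous in $\kappa$ and has no atom at $p$.

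Finally, $\int\mathcal R_\kappa W_\kappa=E[\int h_{W_\kappa}\mid\mathcal E]=1+O(mn^{-1/2})$, which gives (6) for $g$. For uniform samples, $|\hat L(\kappa)-U_{n:[\kappa]}|\le C\delta$ outside a negligible event. The binomial Berry–Esseen theorem then gives (6) for $P_0$. ∎

### Lemmas for proving Theorem 2

Fix $r\ge0$. Consider a sample consisting of $r$ fixed points $\mathbf x\in[0,1]^r$ and $n-r$ iid uniform points, which we call *free*. For this sample, let
$$
H(\kappa,W;\mathbf x)=P\big(L(\kappa,W)>p\big).
$$
All bounds in this subsection are uniform in $\mathbf x$. Outside a negligible event,
$$
X_{n:[\kappa]+2m}-X_{n:[\kappa]-2m}\le5\delta. \tag{10}
$$

We will use a clipping device. Admissible weights satisfy $\sum|w_i|\le C_K:=1+\int|K|$. Put $\ell=(5C_K+6)\delta$ and $I=[p-\ell,p+\ell]$. *Clipping* replaces each observation by the nearest point of $I$. On (10), clipping does not change whether $L(\kappa,W)>p$. Indeed, if an order statistic with nonzero weight exceeds $p+\ell$, both the original and the clipped statistic are at least $p+\ell-5\delta-5C_K\delta>p$. The case below $p-\ell$ is symmetric, and otherwise the statistic is unchanged.

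The first lemma removes the lattice effect of the ranks.

**Lemma 8.** *Let $W,\widetilde W$ be admissible, and fix an integer $R\ge1$.*

1. *On $|\kappa'-\kappa|\le R$, the function $\kappa'\mapsto H(\kappa',W;\mathbf x)$ is within $O(m^{-R/2})$ of a polynomial of degree less than $R$.*
2. *Up to a negligible term, $|H(\kappa,W;\mathbf x)-H(\kappa,\widetilde W;\mathbf x)|\le Cm^{3/2}n^{-1/2}\|W-\widetilde W\|_0$.*

*Proof.* Choose $c_0\in(0,1)$ such that $W\ge c_0$ on $[-c_0,c_0]$ for large $n$. Put $n_0=\lfloor c_0m/(4r+4)\rfloor$. The free order statistics with free ranks $[\kappa]+2jn_0$, $0\le j\le r+1$, bound $r+1$ disjoint open intervals. Select the first that contains no fixed point. The selection depends only on the endpoints of these intervals.

Let $\Theta$ be the relative position, within the selected interval, of the middle one of its $2n_0-1$ points. That point splits the interval into two parts. Let $\mathcal G$ record the selected interval, all points outside it, and the relative positions of the other points within the two parts. Given $\mathcal G$, we have $\Theta\sim\beta(n_0,n_0)$. Ranks do not change as $\Theta$ varies, so
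$$
X_{n:i}=\bar X_i+(\Theta-\tfrac12)t_i,
$$
with $\bar X_i$ and $t_i$ measurable with respect to $\mathcal G$.

Each $t_i$ lies between zero and the length of the selected interval, and vanishes for points outside it. The sum $\sum t_i$ equals that length multiplied by one plus a sum of $2n_0-2$ independent uniforms. Hence, outside a negligible $\mathcal G$-measurable event, (10) holds and $\sum t_i\ge cm\delta$. We work on this good event.

Write $L(\kappa',W)-p=A(\kappa')+(\Theta-\frac12)D(\kappa')$, where $D=\sum w_it_i$. Points in the selected interval have $w_i\ge c_0/m$, so $c\delta\le D\le C\delta$. For $j\ge1$,
$$
\sum_i\partial_{\kappa'}^jw_i=0,\qquad \sum_i|\partial_{\kappa'}^jw_i|\le Cm^{-j}.
$$
By (10), therefore, $|A^{(j)}|+|D^{(j)}|\le C\delta m^{-j}$.

By symmetry of $\Theta$,
$$
P\big(L(\kappa',W)>p\mid\mathcal G\big)=F_\Theta\big(\tfrac12+A/D\big),
$$
where $F_\Theta$ is its distribution function. The density of $\sqrt{n_0}(\Theta-\frac12)$ is a bounded constant times $(1-4t^2/n_0)_+^{n_0-1}$. Thus $F_\Theta\in C^R(\mathbb R)$ and $|F_\Theta^{(j)}|\le Cm^{j/2}$ for $j\le R$. Where $|A/D|>1/2$, the displayed probability is locally constant in $\kappa'$. Elsewhere, $|(A/D)^{(j)}|\le Cm^{-j}$. By the chain rule, the $R$th derivative of the probability is $O(m^{-R/2})$. Taylor expansion at $\kappa$, followed by expectation, proves part 1.

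For part 2, the two statistics differ by at most $10\delta\|W-\widetilde W\|_0$. The conditional density of $L(\kappa,W)$ is at most $Cm^{1/2}/\delta$. The conditional probability that the statistics fall on different sides of $p$ is thus at most $Cm^{1/2}\|W-\widetilde W\|_0$. It is zero unless $|X_{n:[\kappa]+2m}-p|\le C\delta$. This last event is $\mathcal G$-measurable, and has probability $O(mn^{-1/2})$ by Berry–Esseen. ∎

For real $u$, let $\Lambda(i-u)$ be the weight on node $i$ in Lagrange interpolation at $u$ from the nodes $\lfloor u\rfloor,\dots,\lfloor u\rfloor+R-1$. This defines a bounded function $\Lambda$ supported in $[-R,R]$. For polynomials $v$ of degree less than $R$,
$$
\sum_i\Lambda(i-u)v(i)=v(u),\qquad \int\Lambda(t)v(t)\,dt=v(0). \tag{11}
$$
The second identity follows by applying the first to $v(\cdot-u)$ and integrating over $u\in[0,1]$.

**Lemma 9.** *With one fixed point $v\in[0,1]$,*
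$$
H(\kappa,W_\kappa;v)=H(\kappa,W_\kappa;0)+\frac{g(\kappa)}{n}\int_{-\infty}^{(v-p)/\delta}K(y)\,dy+O(n^{-4}).
$$

*Proof.* Hold $W=W_\kappa$ fixed, including when the rank is varied below. With $Y_i=Y_W((i-\kappa)/m)$, define the signed measure
$$
\nu_\kappa(A)=\sum_iw_i\,E\big[q(i,p+\delta Y_i)\,1\{Y_i\in A\}\big].
$$
It is supported in $[-p/\delta,(1-p)/\delta]$. We first prove the exact identities
$$
n\{H(\kappa,W;v)-H(\kappa,W;0)\}=\nu_\kappa\big((-\infty,(v-p)/\delta]\big),\qquad \int y\,\nu_\kappa(dy)=0. \tag{12}
$$

As the fixed point moves, $L=L(\kappa,W)$ is continuous and piecewise linear, with slope $w_i$ while that point has rank $i$. Let $\chi$ be smooth with compactly supported derivative, and let $E_v$ denote expectation with fixed point $v$. By symmetry among the observations, followed by (2) and (3),
$$
\begin{aligned}
n\{E_v\chi(L)-E_0\chi(L)\}
&=\sum_iw_iE\big[\chi'(L)1\{U_{n:i}\le v\}\big]\\
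&=\int\chi'(t)\sum_iw_iE\big[q(i,t+\delta Y_i)1\{t+\delta Y_i\le v\}\big]\,dt .
\end{aligned}
$$
The inner sum is continuous in $t$ by dominated convergence, because $q\le n/(1-S)$, $E(1-S)^{-2}=O(1)$, and $Y_i$ has no atoms. Also, $L$ has no atoms given the fixed point, since at least two weights are nonzero. Letting $\chi$ approach $1\{\cdot>p\}$ proves the first identity.

Similarly, $t\mapsto\sum_iw_iE[Y_i\,q(i,t+\delta Y_i)]$ is a continuous density of the measure
$$
\delta^{-1}E\Big[\sum_iw_i(U_{n:i}-L)\,1\{L\in dt\}\Big].
$$
This measure is zero. Evaluating its density at $t=p$ proves the second identity.

Lemma 8(1), (11), and (12) now give, uniformly over $y\in[-p/\delta,(1-p)/\delta]$,
$$
\nu_\kappa((-\infty,y])=\int\Lambda(\kappa'-\kappa)\,\nu_{\kappa'}((-\infty,y])\,d\kappa'+O(nm^{-R/2}).
$$
In the $i$th term of the integral, substitute $x=(i-\kappa')/m$. The integral becomes
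$$
\int\overline W(x)\,E\Big[1\{Y_W(x)\le y\}\sum_i\Lambda(i-\kappa-mx)\,q\big(i,p+\delta Y_W(x)\big)\Big]dx .
$$
The contribution of $\mathcal E^c$ is negligible by Cauchy–Schwarz. On $\mathcal E$, Lemma 7 gives $\partial_i^Rq=O(nm^{-R})$. By Taylor's theorem and (11), the inner sum is then $q(\kappa+mx,p+\delta Y_W(x))+O(nm^{-R})$. Since $R$ is arbitrary, the difference
$$
\nu_\kappa((-\infty,y])-\frac{n\phi(s(\kappa))}{\sigma}\int_{-\infty}^y\mathcal R_\kappa W \tag{13}
$$
is negligible, uniformly in $y$.

Both measures in (13) are supported in an interval of length $1/\delta$. Integration by parts and (12) therefore show that $\int y\,\mathcal R_\kappa W(y)\,dy$ is negligible. The definition of $\Pi$ and Proposition 1 then give
$$
\Big\|\mathcal R_\kappa W-K\int\mathcal R_\kappa W\Big\|_0=O(n^{-4}).
$$
Substitution in (13) and (12) completes the proof. ∎

**Lemma 10.** *For each fixed $r$, there are functions $c_r(\kappa)$ and $\mu_r(\mathbf x)$, with $|\mu_r|\le Cm$, such that for $\mathbf x\in I^r$,*
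$$
H(\kappa,W_\kappa;\mathbf x)=c_r(\kappa)+\mu_r(\mathbf x)\frac{\phi(s(\kappa))}{\sigma}+O(m^3/n).
$$

*Proof.* By Lemma 8(2) and Proposition 1, replacing $W_\kappa$ by $W_*=W_{np}$ costs $O(m^{5/2}/n)$.

First take an integer rank $k$ within bounded distance of $\mathcal K$, and clip the sample. Let $N$ count the free points below $I$, and let $\mathcal U$ be the set of free points in $I$. The ordered clipped sample consists of $N$ copies of $p-\ell$, then the points of $\mathcal U$ and $\mathbf x$, then copies of $p+\ell$. The weights depend only on $i-k$. Hence
$$
1\{L(k,W_*)>p\}=\chi(k-N;\mathcal U,\mathbf x)
$$
for a function $\chi$ that does not depend on $k$. Moreover, $\chi(j;\mathcal U,\mathbf x)=1\{j\ge0\}$ unless $|j|\le|\mathcal U|+r+m$.

For a suitable constant $C_1$, the event $|\mathcal U|>C_1m$ is negligible. Given $\mathcal U$ with $|\mathcal U|\le C_1m$, the count $N$ is binomial with parameters $n-r-|\mathcal U|$ and $(p-\ell)/(1-2\ell)$. Its mean is $np+O(m)$ and its variance is $\sigma^2+O(m)$. The binomial local limit theorem, whose error is $O(1/n)$, gives
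$$
P(N=k-j\mid\mathcal U)=\phi(s(k))/\sigma+O(m/n)\qquad\text{for }|j|\le Cm.
$$
Therefore
$$
H(k,W_*;\mathbf x)=P(N\le k)+\mu_r(\mathbf x)\phi(s(k))/\sigma+O(m^2/n),
$$
where $P(N\le k)$ does not depend on $\mathbf x$, and
$$
\mu_r(\mathbf x)=E\Big[1\{|\mathcal U|\le C_1m\}\sum_j\big(\chi(j;\mathcal U,\mathbf x)-1\{j\ge0\}\big)\Big].
$$

For real $\kappa$, take $R\ge2/\eta$. Lemma 8(1) and (11) give
$$
H(\kappa,W_*;\mathbf x)=\sum_k\Lambda(k-\kappa)H(k,W_*;\mathbf x)+O(1/n).
$$
The coefficients sum to one, and $\phi(s(k))=\phi(s(\kappa))+O(n^{-1/2})$ in every nonzero term. The lemma follows. ∎

### Proof of Theorem 2

The statistic is affine equivariant. We may thus assume $\xi=p$ and $f(p)=1$, after replacing $M$ by a constant depending only on $M$. Then $|f(x)-1|\le C|x-p|^{\bar\gamma}$ near $p$. Write $X_{n:i}=F^{-1}(U_{n:i})$. Outside a negligible event, all relevant $U_{n:i}$ lie within $n^{-1/3}$ of $p$, where $F^{-1}$ has Lipschitz constant $1+o(1)$. So (10) also holds under $F$ outside a negligible event, and we may clip.

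Let $\tilde F$ and $\tilde F_0$ be the clipped versions of $F$ and of the uniform distribution. The signed measure $\Delta=\tilde F-\tilde F_0$ is supported in $I$ and has total mass zero. By Assumption 2, its total variation satisfies
$$
\tau:=n\|\Delta\|_{\rm TV}=O(n\delta^{1+\bar\gamma})=O(m^2n^{-\bar\gamma}).
$$
Expand the product measure $(\tilde F_0+\Delta)^{\otimes n}$. The terms with $r$ factors of $\Delta$ contribute at most $\tau^r/r!$ in absolute value. Since $\tau=O(n^{-4\bar\gamma/5})$, there is a fixed $r_0\geq 2$ such that
$$
P(\hat L(\kappa)>p)=P_0(\kappa)+\sum_{r=1}^{r_0}\binom nr\int H(\kappa,W_\kappa;\mathbf x)\,\Delta^{\otimes r}(d\mathbf x)+O(n^{-3}).
$$
Here we have undone the clipping of the uniform points, at negligible cost. Terms that are constant in $\mathbf x$ integrate to zero.

By Lemma 9 and Fubini's theorem, the term $r=1$ equals
$$
-g(\kappa)\int\{F(p+\delta y)-p-\delta y\}K(y)\,dy+O(n^{-4})=-g(\kappa)B_1+O(n^{-4}).
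$$
The first and second moments of $K$ vanish, so Assumption 2 gives $B_1=O(\delta^{1+\gamma})=O(m^3n^{-1-\gamma})$.

By Lemma 10, the remaining terms sum to $B_2\phi(s(\kappa))/\sigma+O(\tau^2m^3/n)$, where
$$
B_2=\sum_{r=2}^{r_0}\binom nr\int\mu_r\,d\Delta^{\otimes r}=O(m\tau^2).
$$
These are the stated bounds. ∎

### Proof of Lemma 3

For the one-sided and equal-tailed equations, use (6) and the intermediate value theorem.

For (7), write $\kappa_h=np+z\sigma+a$ and $\kappa_l=np-z\sigma+b$, with $|a|,|b|\le m^2$. By (6), Taylor expansion, and $m^3=O(n^{1/2})$,
$$
\begin{aligned}
e_1&:=\frac{\sigma}{\phi(z)}\{P_0(\kappa_h)-P_0(\kappa_l)-(1-\alpha)\}=a-b+O(m),\\
e_2&:=\frac{\sigma^2}{nz\phi(z)}\{g(\kappa_l)-g(\kappa_h)\}=a+b+O(m).
\end{aligned}
$$
The continuous map $(a,b)\mapsto\big(a-(e_1+e_2)/2,\;b-(e_2-e_1)/2\big)$ has values of order $m$, so it maps $[-m^2,m^2]^2$ into itself. By Brouwer's theorem it has a fixed point. There $e_1=e_2=0$ and $a,b=O(m)$. ∎

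### Proof of Theorem 4

The endpoints have no atoms, because $F$ is continuous. Part 1 follows from Theorem 2, since $g=O(n^{1/2})$ and $2\bar\gamma\ge\gamma$.

Use the normalization from the proof of Theorem 2. Outside a negligible event, $\hat L(\kappa)=X_{n:[\kappa]}+O(\delta)$ and $X_{n:[\kappa_h]}-X_{n:[\kappa_l]}\ge cn^{-1/2}$, so the endpoints are correctly ordered. Subtracting two instances of Theorem 2 gives
$$
\mathrm{CPE}=-\{g(\kappa_h)-g(\kappa_l)\}B_1+\frac{\phi(s(\kappa_h))-\phi(s(\kappa_l))}{\sigma}B_2+O(m^7n^{-1-2\bar\gamma}).
$$
By Lemma 3, the coefficient of $B_2$ is $O(m/n)$, so that term is absorbed in the remainder. For the equal-tailed CI, (6) gives $g(\kappa_h)-g(\kappa_l)=O(m)$, which proves part 2. For the balanced CI this difference is zero, which proves the CPE bound in part 3. The tail probabilities follow from Theorem 2, Lemma 3, and (6).

By GK's Lemma 3, Hutson's ranks are within $O(1)$ of their normal approximations. They are therefore within $O(m)$ of ours. The endpoints thus differ by $O_p(m/n)=o_p(n^{-1/2})$, and part 4 follows. ∎

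### Lemma for proving Theorem 5

For a uniform sample, let $T=\sum w_iU_{n:i}$ with $\sum w_i=1$, and put
$$
V=\sum_iw_i(U_{n:i}-T)^2 .
$$
Negative weights can make the mean of $V$ vanish. The next lemma shows that its second moment can be small only if $T$ is essentially a single order statistic.

**Lemma 11.** *If $n^4EV^2\to0$ along a sequence, there are ranks $k$ in the window of $T$ such that $nE|T-U_{n:k}|\to0$.*

*Proof.* Represent the spacings as $E_j/\Sigma$, $1\le j\le n+1$, where the $E_j$ are iid standard exponential. Their sum $\Sigma$ is independent of the spacings. Put $a_j=\sum_{i\ge j}w_i$. Then
$$
\Sigma T=\sum_ja_jE_j,\qquad
\Sigma^2V=\sum_{j,l}v_{jl}E_jE_l,\qquad v_{jl}=a_{\max(j,l)}(1-a_{\min(j,l)}).
$$
Let $\bar v_j=\sum_lv_{jl}$. The variables $E_j-1$, $E_j^2-4E_j+2$, and $(E_j-1)(E_l-1)$ for $j<l$ are centered and orthogonal, with variances $1$, $4$, and $1$. Expanding in them gives
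$$
\operatorname{Var}(\Sigma^2V)=4\sum_j(\bar v_j+v_{jj})^2+4\sum_{j\le l}v_{jl}^2 .
$$
The left side is at most $E\Sigma^4\,EV^2$, which tends to zero.

Let $a_j^*$ be a point of $\{0,1\}$ nearest to $a_j$. Since $|a_j-a_j^*|\le2|v_{jj}|$, we have $\sum_j(a_j-a_j^*)^2\to0$. Also $a_l(1-a_j)\to0$ uniformly over $j<l$, so eventually no zero precedes a one in $(a_j^*)$. Hence $a_j^*=1\{j\le k\}$ for some $k$. This $k$ is in the window, because $a_j=1$ up to its first rank and $a_j=0$ after its last.

Put $A_-=\sum_{l\le k}(1-a_l)$ and $A_+=\sum_{l>k}a_l$. Direct summation gives
$$
\bar v_k=a_kA_-+(1-a_k)A_+,\qquad \bar v_{k+1}=a_{k+1}A_-+(1-a_{k+1})A_+ .
$$
Both left sides tend to zero, and the coefficient matrix tends to the identity. Thus $A_\pm\to0$. The variable $\Sigma(T-U_{n:k})=\sum_j(a_j-a_j^*)E_j$ has mean $A_+-A_-\to0$ and variance tending to zero. Its expected absolute value equals $(n+1)E|T-U_{n:k}|$. ∎

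### Proof of Theorem 5

We use two published results.

* If $V$ is a polynomial of degree at most two in a vector uniformly distributed on a convex body, then $E|V|^r\le C_r(EV^2)^{r/2}$ for $r\ge2$, with $C_r$ depending only on $r$ (Bourgain, 1991; Carbery and Wright, 2001). We call this the *moment inequality*. It applies to uniform order statistics, which are uniform on a simplex.
* Uniformly over integers $k$, with $x=(k-\frac12-np)/\sigma$ (Feller, 1971, §XVI.4),
$$
P(\mathrm{Bin}(n,p)<k)=\Phi(x)+\frac{1-2p}{6\sigma}(1-x^2)\phi(x)+o(n^{-1/2}). \tag{14}
$$

*The distributions.* Put $\bar\delta=\bar m/n$. We compare the uniform distribution with the two quantile functions $Q_\pm(u)=u\pm\lambda\psi(u-p)$.

For part 1, take $\lambda=1/4$ and $\psi(t)=t^2$. For part 2, take $\lambda=\bar\delta^{\gamma-1}$, let $\psi(t)=t^2$ for $|t|\le(2C_0+1)\bar\delta$, and continue $\psi$ along its tangent lines. In that case $Q_\pm'\to1$ uniformly, and
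$$
|Q_\pm'(u)-1|\le2(2C_0+1)|u-p|^\gamma ,
$$
so Assumption 2 holds with $M$ as claimed.

In both cases the $p$-quantile is $p$, $\lambda\bar\delta\to0$, $\psi'$ is $2$-Lipschitz, and $|\lambda\psi'|\le1/2$ on $[-1,1]$. It suffices to rule out a subsequence of $\mathcal N$ along which all three CPEs are $o(\lambda^2n^{-3})$. Suppose there is one. From now on, $T_l$ and $T_h$ denote the endpoints computed from the uniform sample.

*Conditioning on the spacings.* If $k$ is in the window of an endpoint $T$, then $T=k/n+O_p(\bar\delta+n^{-1/2})$. Assumption 3(ii) therefore places both windows between ranks $k_0<k_1$ that equal $np+O(n^{1-\varepsilon})$. Let $\mathcal D$ record the spacings between these ranks, and let $S'$ be their sum. Given $\mathcal D$, we have $U_{n:k_0}/(1-S')\sim\beta(k_0,n+1-k_1)$. Hence
$$
n(T_j-p)/\sigma=t_j-\zeta,\qquad t_j=n\{E[T_j\mid\mathcal D]-p\}/\sigma,\qquad j\in\{l,h\},
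$$
where $\zeta$ is a centered, rescaled beta variable common to both endpoints.

Let $\Psi$ be the conditional distribution function of $\zeta$. Outside a negligible event, $S'\le n^{-\varepsilon/2}$. Stirling's formula then shows that $\Psi\to\Phi$ uniformly, $\Psi'$ is uniformly bounded, and $\Psi''\to\Phi''$ uniformly on compact sets.

Each $t_j$ is affine in $O(n^{1-\varepsilon})$ spacings, with coefficients $O(n^{1/2})$, so its variance is $O(n^{-\varepsilon})$. By the moment inequality, $|t_j-Et_j|\le n^{-\varepsilon/4}$ outside a negligible event. Assumption 3(ii) forces $Et_h\to z$ and $Et_l\to-z$. We discard these negligible events, and also the negligible event that the order statistics in either window have range above $2\bar\delta$. All of them are $\mathcal D$-measurable.

*The effect of curvature.* For either endpoint, put $d_i=U_{n:i}-T$. Then $|d_i|\le2C_0\bar\delta$, $\sum w_id_i=0$, and $V=\sum w_id_i^2=O(\bar\delta^2)$. Under $Q_\pm$, the endpoint minus $p$ equals
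$$
x\pm\lambda\sum_iw_i\psi(x+d_i),\qquad\text{evaluated at }x=T-p\in[-1,1].
$$
This function of $x$ has derivative at least $1/2-O(\lambda\bar\delta)>0$. For $|x|\le\bar\delta$, it equals $x\pm\lambda(x^2+V)$. Its unique zero is therefore $\mp\theta$, where
$$
\theta=\frac{2\lambda V}{1+\sqrt{1-4\lambda^2V}}=\lambda V\{1+o(1)\}=o(\bar\delta).
$$
With $e_j=n\theta_j/\sigma$, the conditional coverage under $Q_\pm$ is
$$
C_\pm=\{\Psi(t_h\pm e_h)-\Psi(t_l\pm e_l)\}_+ .
$$
Under the uniform distribution, it is $C_*=\Psi(t_h)-\Psi(t_l)=1-\alpha+o(1)$.

For $t\in[3z/4,5z/4]$ and all real $e$,
$$
\Psi(t+e)+\Psi(t-e)-2\Psi(t)\le-c\min\{e^2,1\}.
$$
For $|e|\le z/4$, this holds because $\Psi''\le-c$ on $[z/2,3z/2]$. For larger $|e|$, it follows from uniform convergence, since the corresponding expression for $\Phi$ decreases in $|e|$. Symmetrically, for $t$ near $-z$ the left side is at least $c\min\{e^2,1\}$. Consequently,
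$$
C_++C_--2C_*\le-c\big(\min\{e_h^2,1\}+\min\{e_l^2,1\}\big). \tag{15}
$$
This remains true if one of $C_\pm$ is zero, because the left side is then at most $1-2(1-\alpha)+o(1)$ and $\alpha<1/2$.

Take expectations in (15). For each endpoint, our supposition gives
$$
E\min\{n\lambda^2V^2,1\}=o(\lambda^2n^{-3}).
$$
The moment inequality and the Paley–Zygmund inequality give $P(V^2\ge EV^2/2)\ge c$. The left side is thus at least $c\min\{n\lambda^2EV^2,1\}$. Since $\lambda^2n^{-3}\le n^{-1}$, it follows that $n^4EV^2\to0$.

*The lattice obstruction.* Lemma 11 now provides integer ranks $k_l,k_h$ with $E|T_j-U_{n:k_j}|=o(1/n)$. These differences are $\mathcal D$-measurable, and the conditional density of $U_{n:k_j}$ is $O(n^{1/2})$ outside a negligible event. Hence
$$
P(T_j>p)=P(\mathrm{Bin}(n,p)<k_j)+o(n^{-1/2}).
$$
By Assumption 3(ii), the corresponding values of $x$ in (14) are $\pm z+o(n^{-1/4})$. On subtraction, the two skewness terms cancel up to $o(n^{-1/2})$. The CPE under the uniform distribution is therefore
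$$
\frac{\phi(z)}{\sigma}(k_h-k_l-2z\sigma)+o(n^{-1/2}).
$$
For $n\in\mathcal N$, this has absolute value at least $cn^{-1/2}$, which contradicts our supposition. ∎

### Proof of Theorem 6

Outside a negligible event, $N_n\asymp nh^d\asymp n^{b/(b+2d)}$, so that $h^b\asymp N_n^{-2}$. Given $N_n$, the local outcomes are iid from $F_h$. They satisfy Assumptions 1 and 2 with sample size $N_n$, $\gamma=1$, and a fixed $M$. By the uniformity in Theorem 4(3), the conditional CPE is $O(N_n^{-3+7\eta})$. Taking expectations proves the theorem. ∎
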